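\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm,algorithmic,hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\order}{\mathbf{order}}
\newcommand{\trace}{\mathop{\mathbf{Tr}}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Volumetric Spanners: \\ the Exact Order, and a Construction in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A volumetric spanner of $\K\subseteq\reals^d$ is a multiset of points of $\K$ that represents all of $\K$ with coefficient vectors of Euclidean norm at most one. Hazan, Karnin and Meka proved that $12d$ points suffice, and later work lowered this to $2d-1$. We show that $2d-1$ is the exact worst case in every dimension. We then construct a spanner of size $(2+\eps)d$, for any fixed $\eps>0$, in time $\tilde O(\nnz+d^\omega)$, where $\nnz$ is the number of nonzero entries of the input. For $n$ points, the best earlier running time at this size was $O(nd^2\log\log d)$.

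When the coefficient vectors may have norm $\rho$, we show that the worst-case size is asymptotically $(1+\rho^{-2})d$, even for convex bodies. Our algorithm matches this constant as well.
\end{abstract}

\section{Introduction}

A learner who wants to estimate a linear function over a large set of actions would like to measure only a few of them. If the other values can be interpolated without amplifying the noise, the measured actions form a low-variance exploration basis. Hazan, Karnin and Meka \cite{HKM} called such bases \emph{volumetric spanners}, refining the barycentric spanners of \cite{AK}, and applied them to bandit linear optimization. The notion has since been used in low-rank approximation \cite{WY} and in approximation theory \cite{Mal}.

The main theorem of \cite{HKM} makes two assertions: every compact set in $\reals^d$ has a spanner of size $12d$, and for $n$ points one can be found in time $O(n^{3.5}+dn^3+d^5)$. Both have been improved by maximizing a determinant. Bhaskara, Mahabadi and Vakilian \cite{BMV} obtain size $3d$ by local search. Their analysis shows that size $2d-1$ is always possible, as Malykhin \cite{Mal} records. The inequality behind it was known earlier in numerical linear algebra \cite{MO} and in experiment design \cite{MSTX}. The fastest local search we know of is due to Osinsky and Kozyrev \cite{OK}. It yields size $(2+\eps)d$ in time $O(nd^2(\log\log d+1/\eps))$.

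Methods that exploit sparsity have produced larger spanners. Woodruff and Yasuda \cite{WY} obtain size $O(d\log\log d)$ in time $\tilde O(d\cdot\nnz+d^3)$. Sampling from approximate John weights \cite{CCLY} is faster but loses a logarithmic factor in the size. That factor can be removed by a linear-size sparsifier such as \cite{LS}, in the manner of \cite{HKM}, at the price of a large constant.

In this paper we determine the best possible size. We then attain it, up to a factor arbitrarily close to one, in essentially the time needed to read the input and multiply two $d\times d$ matrices.

\subsection{Volumetric Ellipsoids and Spanners}

A finite multiset $S$ in $\reals^d$ defines the ellipsoid
$$\mE(S)=\Big\{\sum_{v\in S}\alpha_v v\;:\;\sum_{v\in S}\alpha_v^2\le1\Big\}.$$
As in \cite{HKM}, points may be repeated. Sums over $S$ and the size $|S|$ count multiplicity.

\begin{definition}[\cite{HKM}]
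A multiset $S$ of points of $\K$ is a \emph{volumetric spanner} for $\K$ if $\K\subseteq\mE(S)$. The least size of such a multiset is denoted $\order(\K)$.
\end{definition}

Running times count exact arithmetic operations and comparisons. We fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. The notation $\tilde O$ hides powers of $\log(2n/\eps)$. Our main result is the following.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item For every $d\ge1$, the largest order of a compact set in $\reals^d$ is exactly $2d-1$.
\item Let $\K$ consist of $n$ nonzero vectors spanning $\reals^d$, with $\nnz$ nonzero entries in all, and let $\eps\in(0,1]$. With probability at least $1-1/n$, a volumetric spanner for $\K$ of size at most $(2+\eps)d$ can be computed in time
$$\tilde O\big(\eps^{-4}\,\nnz+\eps^{-2}d^\omega\big).$$
It can also be computed deterministically in time $O\big(nd^{\omega-1}(\eps^{-2}+\log^*n)\big)$.
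\end{enumerate}
\end{theorem}

In part 2 the parameter $\eps$ affects only the size; the containment $\K\subseteq\mE(S)$ is exact. For fixed $\eps$ and $n\ge d^{\omega-1}$, the running time improves on \cite{OK} by a factor of $d$, up to logarithms, even on dense inputs.

In part 1 the upper bound is the known one, and our contribution is the matching example. The example is elementary, but we have not seen it before. The lower bounds in \cite{HKM} are $d$ in general and $3$ in the plane. If repetitions were forbidden, any tight frame of $2d-1$ unit vectors would do, so the point is to show that repetitions do not help. Lower bounds for $\ell_p$ norms of the coefficients with $p<2$ appear in \cite{BMV,FL}.

\subsection{Approximate Volumetric Spanners}

One might hope to need far fewer points when the ellipsoid may be dilated slightly, or when $\K$ is convex. We rule out both, and find the whole tradeoff between size and dilation.

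\begin{definition}[\cite{HKM}]
For $\rho>0$, a multiset $S$ of points of $\K$ is a \emph{$\rho$-ratio spanner} if $\K\subseteq\rho\,\mE(S)$.
\end{definition}

Let $N(d,\rho)$ be the least $k$ such that every compact set in $\reals^d$ has a $\rho$-ratio spanner of size at most $k$. The determinant argument mentioned above gives
\begin{equation}\label{eq:upper}
N(d,\rho)\le d+\lceil d/\rho^2\rceil-1 .
\end{equation}

\begin{theorem}\label{thm:ratio}
Fix $\rho>0$.
\begin{enumerate}
\item If $\rho^2$ or $\rho^{-2}$ is an integer, then \eqref{eq:upper} is an equality for every $d$.
\item For every $c<1+\rho^{-2}$ and all large $d$, some symmetric convex body in $\reals^d$ has no $\rho$-ratio spanner of size at most $cd$. Hence $N(d,\rho)=(1+\rho^{-2}-o(1))d$.
\item In the setting of Theorem \ref{thm:main}(2), a $\rho$-ratio spanner of size at most $(1+\rho^{-2}+\eps)d$ can be computed within the same two time bounds, with constants depending on $\rho$.
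\end{enumerate}
\end{theorem}

\subsection{Structure of the paper}

Section \ref{sec:prelim} collects the tools. Section \ref{sec:order} determines the maximal order, and Section \ref{sec:ratio} proves the lower bounds for ratio spanners. The algorithms occupy Section \ref{sec:alg}. Section \ref{sec:design} applies the results to experiment design and lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the following notation.
\begin{itemize}
\item $S+x$ and $S-x$ denote $S$ with one copy of $x$ added or removed, and $M_S=\sum_{v\in S}vv^\top$.
\item $\tau_S(x)$ is the least value of $\sum_v\alpha_v^2$ over all representations $x=\sum_{v\in S}\alpha_vv$, or $\infty$ if there is none. If $S$ spans $\reals^d$ then $\tau_S(x)=x^\top M_S^{-1}x$.
\item Implied constants may depend on $\rho$.
\end{itemize}
Thus $S$ is a $\rho$-ratio spanner exactly when $\tau_S\le\rho^2$ on $\K$.

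\subsection{Determinants and Leverage Scores}

Adding points to $S$ never increases $\tau_S(x)$. If $S$ spans $\reals^d$, $x\in\reals^d$ and $v\in S$, the matrix determinant lemma gives
\begin{equation}\label{eq:det}
\det M_{S+x}=(1+\tau_S(x))\det M_S,\qquad \det M_{S-v}=(1-\tau_S(v))\det M_S .
\end{equation}
The Sherman--Morrison formula and the identity $\trace(M_S^{-1}M_S)=d$ give
\begin{equation}\label{eq:lev}
\tau_{S+x}(x)=\frac{\tau_S(x)}{1+\tau_S(x)},\qquad \sum_{v\in S}\tau_S(v)=d .
\end{equation}

\subsection{Concentration and Randomized Linear Algebra}

\begin{theorem}[\cite{BLM}, Theorem 5.6]\label{thm:gauss}
If $h$ is a standard Gaussian vector and $F$ is $\Lambda$-Lipschitz, then $\Pr[F(h)\le\E F(h)-\gamma]\le\exp(-\gamma^2/(2\Lambda^2))$ for all $\gamma>0$.
\end{theorem}

\begin{theorem}[\cite{Ach}]\label{thm:jl}
Let $y_1,\dots,y_n\in\reals^s$ and $\eta,\delta\in(0,1/2)$. Let $\Pi$ be a $q\times s$ matrix of independent uniform signs, for a suitable $q=O(\eta^{-2}\log(n/\delta))$. With probability at least $1-\delta$, for all $i$,
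$$(1-\eta/3)\|y_i\|^2\le\|\Pi y_i\|^2/q\le(1+\eta/3)\|y_i\|^2 .$$
\end{theorem}

\begin{theorem}[\cite{CKL}]\label{thm:basis}
Given $n$ nonzero vectors spanning $\reals^d$, a randomized algorithm finds a basis among them, with constant probability, in time $\tilde O(\nnz+d^\omega)$.
\end{theorem}

A proposed basis can be checked in time $O(d^\omega)$, so $O(\log(1/\delta))$ repetitions reduce the failure probability in Theorem \ref{thm:basis} to $\delta$.

\section{The Order of Volumetric Ellipsoids and Spanners}\label{sec:order}

We first recall the proof of the known bound \eqref{eq:upper}; see \cite{MO,MSTX,BMV}. We may assume that $\K$ spans $\reals^d$. Let $k=d+\lceil d/\rho^2\rceil-1$, and let $S$ maximize $\det M_S$ among multisets of $k$ points of $\K$. Take $x\in\K$ and put $U=S+x$. By maximality and \eqref{eq:det}, $x$ minimizes $\tau_U$ over $U$. So \eqref{eq:lev} gives $\tau_U(x)\le d/(k+1)$, and then $\tau_S(x)\le d/(k+1-d)\le\rho^2$.

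\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
The upper bound is \eqref{eq:upper} with $\rho=1$. For the lower bound, consider
\begin{equation}\label{eq:star}
\K=\{e_d\}\cup P_1\cup\dots\cup P_{d-1},\qquad P_i=\{e_i+\delta e_d,\ e_i-\delta e_d\},
\end{equation}
with $\delta=1/(2d)$. Suppose that $S$ is a volumetric spanner with $|S|\le2d-2$.

If $e_d\notin S$, every point of $\mE(S)$ has last coordinate at most $\delta|S|<1$, so $e_d\notin\mE(S)$. Hence $e_d\in S$.

Fix $i<d$. Only the points of $P_i$ have a nonzero $i$-th coordinate, so $S$ has an element $v$ in $P_i$. Suppose it has just one, counting multiplicity, and let $y$ be the other point of $P_i$. In any representation of $y$, the $i$-th coordinate forces $\alpha_v=1$. Since $y\ne v$, some other coefficient is nonzero, and $\tau_S(y)>1$. Therefore $S$ has at least two elements in each $P_i$. This gives $|S|\ge2(d-1)+1$, a contradiction.
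\end{proof}

The same proof applies when the coefficients are bounded in $\ell_p$ for any finite $p\ge2$, so the worst-case size is $2d-1$ for all such $p$. At $p=\infty$, the case of barycentric spanners, it drops to $d$.

\section{Approximate Volumetric Spanners}\label{sec:ratio}

The exact cases of Theorem \ref{thm:ratio} follow from two variations on the example above.

\begin{proof}[Proof of Theorem \ref{thm:ratio}(1)]
Let $k$ be the right side of \eqref{eq:upper}, and choose $\delta>0$ with $\delta^2k\max\{1,\rho^2\}<1$. In each case we take a $\rho$-ratio spanner $S$ with $|S|\le k$ and show that $|S|\ge k$.

Suppose that $\rho^{-2}=m$ is an integer, and let $\K$ be given by \eqref{eq:star}. Let $S$ have $s$ elements in $P_i$. In a representation of $y\in P_i$ their coefficients sum to one. So $\tau_S(y)\ge1/s$, with equality only if $y$ is the mean of these $s$ elements. The two points of $P_i$ cannot both be the mean, so $s\ge m+1$. Next, let $S$ have $s'$ copies of $e_d$. Cauchy--Schwarz in the last coordinate gives $1\le\tau_S(e_d)(s'+\delta^2k)$. Hence $s'>m-1$. Altogether $|S|\ge(m+1)(d-1)+m=k$.

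Now suppose that $\rho^2=m$ is an integer. Write $d=bm+r$ with $1\le r\le m$, so that $k=d+b$. Split the first $bm$ coordinates into blocks $B_1,\dots,B_b$ of size $m$. Let
$$Q_j=\{e_i:i\in B_j\}\cup\Big\{\delta e_d-\sum_{i\in B_j}e_i\Big\},\qquad \K=Q_1\cup\dots\cup Q_b\cup\{e_{bm+1},\dots,e_d\}.$$
Only the points of $Q_j$ have nonzero coordinates in $B_j$. Suppose $S$ has at most $m$ elements in $Q_j$. As $S$ spans, these are $m$ distinct points whose projections to $B_j$ are independent. The remaining point $y\in Q_j$ equals $\delta e_d$ minus their sum. A representation of $y$ must give each of them the coefficient $-1$, and needs a further nonzero coefficient to produce $\delta e_d$. Then $\tau_S(y)>m$. So $S$ has at least $m+1$ elements in each $Q_j$.

For $bm<i<d$, the point $e_i$ lies in $S$ because $S$ spans. Finally $e_d\in S$, since otherwise $1\le\tau_S(e_d)\,\delta^2k<1$. Hence $|S|\ge b(m+1)+r=k$.
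\end{proof}

For general $\rho$, and for convex bodies, we use a Gaussian polytope. Up to a small error it offers only $\exp(O(d\log^2d))$ choices of $O(d)$ points. That is too few for any choice to be much better than a random one. To make this precise, for $\lambda>0$ and a matrix $V$ with $d$ rows define
$$F_\lambda(V)=\trace\,(VV^\top+\lambda d\,I_d)^{-1}.$$
The next lemma is proved in Appendix \ref{app:trace}.

\begin{lemma}\label{lem:trace}
The function $F_\lambda$ is $(\lambda^{-3/2}/d)$-Lipschitz in the Frobenius norm. Moreover, given $t>0$ and $0<c<1+1/t$, there are $\lambda,\gamma>0$ for which the following holds for all large $d$. Let $k=\lfloor cd\rfloor$, let $w_1,\dots,w_k\ge0$ have sum at most $k$, and let $V$ have columns $\sqrt{w_i}\,h_i$, where the $h_i$ are independent standard Gaussian vectors in $\reals^d$. Then
$$\Pr[F_\lambda(V)<t+2\gamma]\le\exp(-\gamma^2\lambda^3d^{3/2}/2).$$
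\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(2)]
We may assume $c>0$. Apply Lemma \ref{lem:trace} with $t=\rho^2$. Let $G$ be a standard Gaussian matrix with columns $g_1,\dots,g_n\in\reals^d$, where $n=d^3$, and let $\K$ be the convex hull of the points $\pm g_j$. Put $\ell=\lceil\ln d\rceil$. Call a point \emph{simple} if it is an average of $\ell$ of the points $\pm g_j$, with repetitions allowed. We claim that with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] $\|g_j\|^2\le2d$ for all $j$;
\item[(b)] $GG^\top/n\succeq(1-d^{-1/4})I_d$;
\item[(c)] $F_\lambda(V')\ge t+2\gamma$ for every $d\times k$ matrix $V'$ with simple columns.
\end{enumerate}
Item (a) follows from Theorem \ref{thm:gauss}, applied to minus the norm, and a union bound. Item (b) follows from Markov's inequality, since $\E\|GG^\top/n-I_d\|_F^2=d(d+1)/n$.

For (c), write $V'=GC$. Here $C$ ranges over a fixed family of at most $(2n)^{\ell k}=\exp(O(d\log^2d))$ matrices whose columns have $\ell_1$ norm at most one. Fix $C$ and let $w_1,\dots,w_k$ be its squared singular values, so that $\sum_i w_i=\|C\|_F^2\le k$. By rotation invariance, $GCC^\top G^\top$ is distributed as $\sum_iw_ih_ih_i^\top$. Lemma \ref{lem:trace} and a union bound now give (c).

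Fix $G$ satisfying (a)--(c). Suppose that $\K$ has a $\rho$-ratio spanner $S$ of size at most $cd$. By adding points we may assume $|S|=k$, and by (b) $S$ spans $\reals^d$. We round $S$ by Maurey's empirical method. Each $v\in S$ is the expectation of a random vector with values in $\{\pm g_j\}$. By (a), the average of $\ell$ independent copies has expected squared distance at most $2d/\ell$ from $v$. So some simple point is at least that close to $v$.

The matrix $V$ whose columns are the elements of $S$ is therefore within Frobenius distance $\sqrt{2kd/\ell}=o(d)$ of a matrix with simple columns. By (c) and the Lipschitz bound, $\trace M_S^{-1}\ge F_\lambda(V)\ge t+\gamma$ for large $d$. Now (b) gives
$$\frac1n\sum_{j=1}^n\tau_S(g_j)=\trace\big(M_S^{-1}GG^\top/n\big)\ge(1-d^{-1/4})(t+\gamma)>\rho^2$$
for large $d$, a contradiction.
\end{proof}

\section{Fast Volumetric Spanners for Discrete Sets}\label{sec:alg}

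We now prove Theorem \ref{thm:ratio}(3), whose case $\rho=1$ is Theorem \ref{thm:main}(2). The local searches of \cite{BMV,OK} keep $|S|$ fixed and read the whole input for each exchange. We let the size vary and charge a fixed price for each element. Insertions and deletions can then be grouped into long runs, and few runs are needed. Set
$$\eta=\frac{\eps}{5(1+\rho^{-2})},\qquad a=\frac{\rho^2}{1+\eta},\qquad \kappa=\Big(1+\frac1a\Big)d,\qquad \mu=\ln(1+a).$$
Then $a$ and $\mu$ are $\Theta(1)$, $\kappa=\Theta(d)$, and
\begin{equation}\label{eq:size}
(1+2\eta)\kappa\le(1+2\eta)(1+\eta)(1+\rho^{-2})d\le(1+\rho^{-2}+\eps)d .
\end{equation}
Algorithm \ref{alg:main} uses three subroutines. We specify them here and implement the last two later.
\begin{itemize}
\item \textsc{Prune}$(S,k)$, for real $k>d$, visits each element $v$ of $S$ once, and deletes it if $\tau_S(v)\le d/k$ for the current $S$.
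\item \textsc{Saturate}$(S)$ inserts points of $\K$ one at a time and ends with a $\rho$-ratio spanner. It may insert $x$ only if $\tau_S(x)>a$ for the current $S$.
\item \textsc{Start} returns some $\rho$-ratio spanner, whose size we denote by $s_0$.
\end{itemize}

\begin{algorithm}[h!]
\caption{Alternating deletions and insertions}\label{alg:main}
\begin{algorithmic}[1]
\STATE $S\leftarrow$ \textsc{Start}
\WHILE{$|S|>(1+2\eta)\kappa$}
\WHILE{$|S|>(1+\eta)\kappa$}
\STATE \textsc{Prune}$(S,\max\{|S|/2,\,(1+\eta)\kappa\})$
\ENDWHILE
\STATE \textsc{Saturate}$(S)$
\ENDWHILE
\RETURN $S$
\end{algorithmic}
\end{algorithm}

By \eqref{eq:size}, the output is a $\rho$-ratio spanner of the required size. We call an iteration of the outer loop a \emph{phase}.

\subsection{The Number of Phases}

The first lemma is a threshold form of greedy column removal (compare \cite{AB}).

\begin{lemma}\label{lem:prune}
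Let $S$ span $\reals^d$, and let $k\ge\max\{|S|/2,\kappa\}$. After \textsc{Prune}$(S,k)$, the multiset still spans and has fewer than $k$ elements. The value $\ln\det M_S$ drops by at most $2(1+a)d$.
\end{lemma}
\begin{proof}
By \eqref{eq:det}, a deletion multiplies the determinant by at least $1-d/k>0$. Every survivor $v$ had $\tau_S(v)>d/k$ when it was visited, and later deletions do not decrease this value. By \eqref{eq:lev} there are fewer than $k$ survivors. There are at most $2k$ deletions, so the total drop is at most
\[-2k\ln(1-d/k)\le\frac{2d}{1-d/k}\le\frac{2d}{1-d/\kappa}=2(1+a)d.\qedhere\]
\end{proof}

We measure progress by the potential
$$\Phi(S)=\ln\det M_S-\mu|S| .$$
Any spanner certifies an upper bound on $\Phi$. The same use of the AM--GM inequality, for sets of a fixed size, underlies the warm start in \cite{OK}.

\begin{lemma}\label{lem:cert}
If $S$ is a $\rho$-ratio spanner and $T$ is a spanning multiset of points of $\K$, then
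$$\Phi(T)\le\ln\det M_S+d\ln(2\rho^2/\mu)-\mu|T|/2 .$$
\end{lemma}
\begin{proof}
The matrix $M_S^{-1/2}M_TM_S^{-1/2}$ has trace $\sum_{v\in T}\tau_S(v)\le\rho^2|T|$. Applying AM--GM to its eigenvalues, and then $\ln u\le u$, gives
\[\ln\frac{\det M_T}{\det M_S}\le d\ln\frac{\rho^2|T|}{d}=d\ln\frac{2\rho^2}{\mu}+d\ln\frac{\mu|T|}{2d}\le d\ln\frac{2\rho^2}{\mu}+\frac{\mu|T|}2.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:phases}
Algorithm \ref{alg:main} has $O(\eps^{-2}+\log^*(s_0/d))$ phases. Throughout, $|S|=O(s_0)$.
\end{lemma}
\begin{proof}
By \eqref{eq:det}, an insertion multiplies the determinant by more than $1+a=e^\mu$, and so increases $\Phi$. A deletion increases $\Phi$ by at least
\begin{equation}\label{eq:gain}
\mu+\ln\Big(1-\frac{d}{(1+\eta)\kappa}\Big)=\ln\Big(1+\frac{a\eta}{1+\eta}\Big)=\Omega(\eta).
\end{equation}

Let $S_j$ be the spanner held after $j$ phases, and let $r_j=|S_j|/d\ge1$. The next phase calls \textsc{Prune} at most $1+\log_2r_j$ times and reaches a multiset $S'$ of size at most $2\kappa$. By Lemma \ref{lem:prune},
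$$\Phi(S')\ge\ln\det M_{S_j}-O\big(d(1+\log_2r_j)\big).$$
Every multiset $T$ held during the following call of \textsc{Saturate} has $\Phi(T)\ge\Phi(S')$. Comparing with Lemma \ref{lem:cert} for the spanner $S_j$, we find a constant $C$ such that
\begin{equation}\label{eq:log}
|T|\le Cd\,(1+\log_2r_j).
\end{equation}
In particular $r_{j+1}\le C(1+\log_2r_j)$. Thus $r_j\le\max\{r_0,O(1)\}$ for all $j$, which with \eqref{eq:log} proves the size bound. It also follows that within $O(1+\log^*r_0)$ phases the algorithm either stops or reaches an index $j$ with $r_j=O(1)$.

From that point on, Lemma \ref{lem:cert} allows $\Phi$ to grow by at most $\mu|S_j|+O(d)=O(d)$ in total. Every phase deletes more than $\eta\kappa$ elements, so by \eqref{eq:gain} it increases $\Phi$ by $\Omega(\eta^2d)$. Hence only $O(\eta^{-2})$ phases remain.
\end{proof}

\subsection{A Deterministic Implementation}

An \emph{insertion scan} visits the vectors of a list in order, and inserts $x$ whenever $\tau_S(x)>a$ for the current $S$. A \emph{deletion scan} is a call of \textsc{Prune}, with $S$ as the list. Each decision in a scan depends on the earlier ones. Still, a scan reduces to matrix multiplication by the standard technique of lazy updates (as in \cite{MS}).

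\begin{lemma}\label{lem:scan}
Given $M_S^{-1}$, a scan of $\ell$ vectors can be performed, and the inverse updated, in time $O((\ell+d)d^{\omega-1})$.
\end{lemma}
\begin{proof}
It suffices to process a block of at most $d$ vectors in time $O(d^\omega)$. Let $X$ have these vectors as columns, put $M=M_S$, and compute $H=X^\top M^{-1}X$. Let $\sigma=1$ for insertion and $\sigma=-1$ for deletion. Acting on a set $J$ of columns replaces $M$ by $M'=M+\sigma X_JX_J^\top$. The Woodbury formula gives
\begin{align}
M'^{-1}&=M^{-1}-\sigma M^{-1}X_J(I+\sigma H_{JJ})^{-1}X_J^\top M^{-1},\label{eq:wood}\\
X^\top M'^{-1}X&=H-\sigma H_{\cdot J}(I+\sigma H_{JJ})^{-1}H_{J\cdot}\,.\label{eq:schur}
\end{align}
During a scan $M'$ stays positive definite, and hence so does $I+\sigma H_{JJ}$.

We find the decisions for $b$ vectors recursively from their matrix $H$ alone. For $b=1$, compare its single entry with the threshold. Otherwise, recurse on the principal submatrix of the first half, apply \eqref{eq:schur} with the resulting set $J$, and recurse on the updated submatrix of the second half. Positive definite matrices can be inverted in matrix multiplication time, so the cost satisfies $T(b)\le2T(\lceil b/2\rceil)+O(b^\omega)$. Thus $T(b)=O(b^\omega)$. One application of \eqref{eq:wood} completes the block.
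\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(3), deterministic bound]
Let $\K^+$ list each point of $\K$ exactly $\lceil1/a\rceil$ times. A multiset containing that many copies of $x$ has $\tau_S(x)\le a$. So \textsc{Start} may return $\K^+$. Then $s_0=O(n)$, and the first inverse costs $O(nd^{\omega-1})$.

For \textsc{Saturate}, run one insertion scan of $\K^+$. Each $x\in\K$ is either declined at some visit or inserted $\lceil1/a\rceil$ times. In both cases $\tau_S(x)\le a\le\rho^2$ at the end. By Lemmas \ref{lem:phases} and \ref{lem:scan}, this scan costs $O(nd^{\omega-1})$. So do all the calls of \textsc{Prune} in one phase together, because their input sizes decrease geometrically. There are $O(\eps^{-2}+\log^*n)$ phases.
\end{proof}

\subsection{An Implementation in Input-Sparsity Time}

To go faster we scan only a few random points, and use a sketch to discard the points that are already covered. This sample-and-discard pattern is familiar from parallel submodular maximization \cite{KMVV}. The sketch is that of Spielman and Srivastava \cite{SS}.

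\begin{lemma}\label{lem:sketch}
Given $S$ and $M_S^{-1}$, in time $O(\eta^{-2}\log(n/\delta)\,\nnz+|S|d^{\omega-1})$ one can compute numbers $\tilde\tau(x)$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:est}
\tau_S(x)\le\tilde\tau(x)\le(1+\eta)\tau_S(x)\quad\text{for all }x\in\K.
\end{equation}
\end{lemma}
\begin{proof}
Let $V$ have the elements of $S$ as columns, so that $\tau_S(x)=\|V^\top M_S^{-1}x\|^2$. Take $q$ and $\Pi$ from Theorem \ref{thm:jl}. If $q>d$, compute every $\tau_S(x)$ exactly, in total time $O(d\cdot\nnz)$. Otherwise form $B=\Pi V^\top M_S^{-1}$ in time $O(|S|d^{\omega-1})$. Then compute all the numbers $\tilde\tau(x)=\|Bx\|^2/(q(1-\eta/3))$ in time $O(q\cdot\nnz)$. The claim follows because $(1+\eta/3)/(1-\eta/3)\le1+\eta$.
\end{proof}

Algorithm \ref{alg:sample} implements both remaining subroutines. For \textsc{Start}, the initial $S$ is a basis found by Theorem \ref{thm:basis}.

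\begin{algorithm}[h!]
\caption{Randomized \textsc{Start} and \textsc{Saturate}}\label{alg:sample}
\begin{algorithmic}[1]
\STATE Input: a spanning multiset $S$. Set $A\leftarrow\K$ and $m\leftarrow\lceil4\kappa\rceil$.
\WHILE{$A\neq\emptyset$}
\STATE Draw $x_1,\dots,x_m$ independently and uniformly from $A$.
\STATE In \textsc{Start}, insert all of them. In \textsc{Saturate}, run an insertion scan on them.\label{step:ins}
\STATE Compute $\tilde\tau$ by Lemma \ref{lem:sketch}, with fresh randomness.
\STATE Remove from $A$ every $x$ with $\tilde\tau(x)\le\rho^2$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The insertion scans use exact values of $\tau_S$, so they obey the rule for \textsc{Saturate}. Suppose that \eqref{eq:est} always holds. A point then leaves $A$ only when $\tau_S(x)\le\rho^2$, and this inequality persists as $S$ grows. So the procedure ends with a $\rho$-ratio spanner. Conversely, every point with $\tau_S(x)\le a$ does leave $A$.

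Call an iteration of the loop a \emph{round}. A round is \emph{halving} if, after step \ref{step:ins}, at most half of the points of $A$ have $\tau_S>a$. It is \emph{good} if it is halving, or if it belongs to \textsc{Saturate} and inserts at least $m/2$ points.

\begin{lemma}\label{lem:good}
Conditioned on any history, a round is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
For \textsc{Start} we use the exchangeability argument of \cite{Cla,CLM}. Draw one more uniform point $x_0\in A$ and let $U=S+x_0+\dots+x_m$. By \eqref{eq:lev}, the inequality $\tau_{U-x_i}(x_i)>a$ is equivalent to $\tau_U(x_i)>a/(1+a)=d/\kappa$, and so holds for fewer than $\kappa$ indices $i$. By symmetry it holds for $i=0$ with probability at most $\kappa/(m+1)\le1/4$. This probability is the expected fraction of $A$ with $\tau_S>a$ after step \ref{step:ins}. Markov's inequality shows that the round is halving with probability at least $1/2$.

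For \textsc{Saturate}, reveal the samples one at a time. Let $\beta_i$ be the fraction of $A$ with $\tau_S>a$ just before $x_i$ is visited. Put $Y_i=1$ if $\beta_i\le1/2$ or $x_i$ is inserted, and $Y_i=0$ otherwise. Given the past, $Y_i=1$ with probability at least $1/2$. So $\sum_iY_i$ stochastically dominates a binomial variable with parameters $m$ and $1/2$, and is at least $m/2$ with probability at least $1/2$. If the round is not halving, then every $\beta_i>1/2$ by monotonicity, and $\sum_iY_i$ is the number of insertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(3), randomized bound]
Let $L=\log_2(2n/\eps)$ and $\delta=2^{-C_1L}$ for a large constant $C_1$. We declare failure if no initial basis is found in $O(L)$ attempts, if some sketch violates \eqref{eq:est}, or if some call of Algorithm \ref{alg:sample} is unfinished after $C_2L$ rounds. The constant $C_2$ is chosen below, first for \textsc{Start} and then for \textsc{Saturate}. We analyze the execution up to the first failure.

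A halving round shrinks $A$ by at least half, so each call has at most $1+\log_2n$ of them. In \textsc{Start} these are the only good rounds. By Lemma \ref{lem:good} and the Chernoff bound, for large enough $C_2$ this call reaches its round limit with probability at most $\delta$. Otherwise $s_0=O(dL)$.

Lemma \ref{lem:phases} now gives $|S|=O(dL)$ at all times. This includes the phase in progress, since \eqref{eq:log} requires only that the earlier calls returned spanners. A call of \textsc{Saturate} therefore has $O(L)$ rounds that insert at least $m/2$ points, and $O(L)$ good rounds in all. For large enough $C_2$, it too reaches its round limit with probability at most $\delta$.

By Lemma \ref{lem:phases} there are $O(\eps^{-2}+L)$ calls, and so $O((\eps^{-2}+L)L)$ rounds. For large $C_1$, a union bound shows that the total failure probability is at most $1/n$. By Lemmas \ref{lem:scan} and \ref{lem:sketch}, a round costs $O(\eps^{-2}L\,\nnz+Ld^\omega)$, including the update of $M_S^{-1}$. The pruning in one phase costs $O(Ld^\omega)$. The total is $\tilde O(\eps^{-4}\,\nnz+\eps^{-2}d^\omega)$.
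\end{proof}

\section{Experiment Design}\label{sec:design}

A learner who explores uniformly over a spanning multiset $S$ has worst-case variance
$$\mathcal V(S)=\max_{x\in\K}\,x^\top(M_S/|S|)^{-1}x=|S|\max_{x\in\K}\tau_S(x).$$
This is the G-criterion of experiment design. It also bounds the loss estimates in bandit linear optimization \cite[Section 6]{HKM}. Over arbitrary distributions its optimal value is $d$ \cite{KW}. Our results identify how many unweighted experiments are needed to come within a given factor of that value.

\begin{corollary}
Fix $\gamma>0$ and $c>1$.
\begin{enumerate}
\item If $c>1+1/\gamma$, then for any $\K$ as in Theorem \ref{thm:main}(2), a multiset $S$ of $\lfloor cd\rfloor$ points with $\mathcal V(S)\le(1+\gamma)d$ can be found in time $\tilde O(\nnz+d^\omega)$, with probability at least $1-1/n$.
\item If $c<1+1/\gamma$, then for all large $d$ some convex body in $\reals^d$ has no such multiset.
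\end{enumerate}
\end{corollary}
\begin{proof}
Put $\rho^2=(1+\gamma)/c$. Then $c-1-\rho^{-2}$ has the same sign as $c-1-1/\gamma$. In the first case, Theorem \ref{thm:ratio}(3) with a small constant $\eps$ gives a $\rho$-ratio spanner of size at most $cd$. After padding it to size $\lfloor cd\rfloor$, we have $\mathcal V(S)\le cd\rho^2=(1+\gamma)d$. In the second case, choose $\rho'>\rho$ with $c<1+(\rho')^{-2}$. For large $d$, a multiset as described would be a $\rho'$-ratio spanner. The body from Theorem \ref{thm:ratio}(2) has none of that size.
\end{proof}

\paragraph{Discussion:}
Two gaps remain, both in lower-order terms of the size. First, we do not know how to find a spanner of size $2d-1$ in polynomial time. Taking $\eps=1/(2d)$ gives size $2d$, although at that extreme the $O(nd^3)$ bound from \cite{OK} is better than ours. Second, the extremal set \eqref{eq:star} is not convex. For convex bodies we have shown only that the largest order lies between $(2-o(1))d$ and $2d-1$.

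\appendix

\section{Concentration of the regularized trace}\label{app:trace}

The bound on the expectation below is a one-sided form of the resolvent computation behind the Marchenko--Pastur law \cite{MP}.

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Write $R=(VV^\top+\lambda dI_d)^{-1}$. The gradient of $F_\lambda$ is $-2R^2V$. It has at most $d$ nonzero singular values, each of the form $2s/(s^2+\lambda d)^2\le(\lambda d)^{-3/2}$. Its Frobenius norm is therefore at most $\lambda^{-3/2}/d$, which proves the first claim.

We also need that, for $A\succeq\lambda dI_d$ and any vector $u$,
\begin{equation}\label{eq:rankone}
0\le\trace A^{-1}-\trace(A+uu^\top)^{-1}=\frac{u^\top A^{-2}u}{1+u^\top A^{-1}u}\le\frac1{\lambda d}.
\end{equation}
Let $\phi(z)=z/(1+z)$, which is increasing and concave for $z\ge0$. The hypothesis on $c$ says that $c\,\phi(t)<1$. So we can choose $\lambda,\gamma>0$ with
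\begin{equation}\label{eq:choice}
c\,\phi(t+5\gamma)<1-\lambda(t+5\gamma).
\end{equation}

At most $k/\sqrt d$ of the weights exceed $\sqrt d$. By \eqref{eq:rankone}, replacing them by zero raises $F_\lambda(V)$ by at most $k/(\lambda d^{3/2})$, which is less than $\gamma$ for large $d$. It therefore suffices to bound $\Pr[F_\lambda(V)<t+3\gamma]$ when all $w_i\le\sqrt d$.

Let $f=\E F_\lambda(V)$, and let $R_i$ be defined like $R$ with the $i$-th column omitted. The Sherman--Morrison formula gives
$$d-\lambda d\,\trace R=\trace(RVV^\top)=\sum_{i=1}^kw_ih_i^\top Rh_i=\sum_{i=1}^k\phi\big(w_ih_i^\top R_ih_i\big).$$
The vector $h_i$ is independent of $R_i$, so \eqref{eq:rankone} yields $\E h_i^\top R_ih_i=\E\trace R_i\le f+1/(\lambda d)$. Taking expectations, and using Jensen's inequality with $\sum_iw_i\le k\le cd$, we obtain
$$1-\lambda f\le c\,\phi\Big(f+\frac1{\lambda d}\Big).$$
Once $1/(\lambda d)\le\gamma$, this and \eqref{eq:choice} force $f\ge t+4\gamma$.

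As a function of $(h_1,\dots,h_k)$, the quantity $F_\lambda(V)$ is Lipschitz with constant $d^{1/4}\lambda^{-3/2}/d$. Theorem \ref{thm:gauss} gives $\Pr[F_\lambda(V)<t+3\gamma]\le\exp(-\gamma^2\lambda^3d^{3/2}/2)$.
\end{proof}

\end{document}
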